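# Reordering Asynchronous Federated Learning: Last-In-First-Out Queues Decouple Convergence from Concurrency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning keeps $n$ clients busy by letting $m$ tasks circulate through their queues. By Little's law, the mean staleness of a gradient is $m-1$, and the known convergence bounds for `Generalized AsyncSGD` deteriorate with $m$. This is the trade-off between staleness and update frequency studied by Alahyane, Comte, Jonckheere and Moulines. We show that it depends on the order in which clients serve their queues. Let each client serve its newest task first, with the server unchanged and no gradient discarded. The stationary throughput and mean delays stay exactly the same. Yet the algorithm now satisfies a non-convex convergence bound, for heterogeneous data, in which neither $m$ nor the client speeds appear. With preemption, the bound holds for all computation-time distributions with finite means, and its wall-clock version is optimized in closed form. Two lower bounds show that the change of order matters. With first-in-first-out queues and balanced loads, the number of updates grows almost linearly with $m$ for every step size. With variable computation times, the standard uniformly routed algorithm can lose its entire parallel speed-up at every concurrency level, while the reordered algorithm keeps it.

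## 1 INTRODUCTION

Federated learning (FL) trains one model on data that remain with $n$ clients, coordinated by a central server (CS). If the CS waits for a whole batch of clients before each update, the slowest one sets the pace. `AsyncSGD` [12] and `Generalized AsyncSGD` [13] avoid this wait by keeping $m$ gradient computations, called tasks, in circulation. Each new task goes to a random client and waits there in a first-in-first-out (FIFO) queue. The queues prevent fast clients from dominating the model, but they make gradients stale.

Alahyane et al. [1] quantified this cost for exponential computation times. They proved a discrete Little's law for the relative delay, which counts the updates made while a task is held by a client. Raising $m$ increases the throughput, but the mean relative delays sum to $m-1$, and their convergence bound grows without limit. Concurrency and routing must then be tuned numerically [1, 2].

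Little's law does not depend on the order of service, so reordering the queues cannot improve a bound based on mean delays. We show that it nevertheless improves the algorithm. Under last-in-first-out (LIFO) service, the cost of concurrency is bounded uniformly in $m$ and is of lower order in the target accuracy. If a new task may interrupt the current one, the exponential assumption can be removed as well.

### 1.1 Related work

Analyses of asynchronous stochastic gradient descent (SGD) have moved from the maximum delay to the mean delay or the concurrency [9, 12, 17]. A recent preprint [20] obtains delay-independent constant step sizes under a constraint on their sum over workers. The bounds for heterogeneous data with client queues [1, 2, 12, 13] all grow with $m$. Attia et al. [4] replace the mean delay by a quantile, but they discard stale gradients and sample from a single objective.

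Other methods change the server. `Malenia SGD` [19] and `Ringleader ASGD` [16] gather gradients from every client and need no similarity assumption. `Rescaled ASGD` [15] uses client-specific step sizes and is analyzed for deterministic computation times. We compare wall-clock bounds in Section 4.2.

The queueing ideas we use are classical. Preemptive LIFO queues have a product form for general service laws [5, 11] and satisfy an output theorem of Burke's type [7, 11]. Proposition 2.1 is a round-by-round version of these facts. LIFO is known to spread out sojourn times [18] and to reduce the age of information [6, 10]. Controlling SGD through sums of gradient errors over windows is also an established technique [14]. To our knowledge, the convergence theorem and the two lower bounds below are new.

### 1.2 Contributions

**Remove concurrency from the bound.** Theorem 3.2, our main result, bounds the average squared gradient norm under LIFO. The bound and the admissible step sizes are independent of the concurrency, the speeds and the computation-time distributions. Gradients need not be bounded. The proof rests on a truncated form of Little's law (Theorem 3.1).

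**Optimize wall-clock time in closed form.** Up to logarithms, the time bound depends on the system through one ratio. Its infimum is the average computation time of the clients. Routing in proportion to speed attains it within a factor $1+(n-1)/m$ (Proposition 4.1).

**Show that FIFO cannot do the same.** With the same throughput and the same mean delays, FIFO can need a number of rounds of order $m/\log m$ (Theorem 3.4). For a two-point computation-time law, no choice of concurrency and step size gives `AsyncSGD` more than a constant speed-up (Theorem 4.2).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the sum of the absolute entries of a vector or matrix. Let $\mathcal X_{n,m}=\{x\in\mathbb N^n:|x|=m\}$. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide universal constants only. Throughout, $n\ge2$ and $m\ge1$.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Asynchronous federated learning

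The objective is $f=\frac1n\sum_i f_i$. Each $f_i$ is $L$-smooth, its stochastic gradient $g_i$ has variance at most $\sigma^2$, and $\|\nabla f_i-\nabla f\|\le M$. The starting point satisfies $f(w_0)-\inf f\le\Delta$ and $\|\nabla f(w_0)\|\le M_0$. Section A states these assumptions in full.

Given a routing vector $p$ with positive entries, set
$$\omega_i=\frac1{np_i},\qquad \nu=\sum_{i=1}^n\omega_i,\qquad B=\sigma^2+2M^2 .$$
We have $\nu\ge n$, with equality under uniform routing.

Initially the clients hold $m-1$ tasks, all carrying $w_0$. Round $t=0,1,\dots$ of `Generalized AsyncSGD` has three steps.

1. The CS sends a task carrying $w_t$ to a client $A_t$, drawn independently from $p$.
2. The round ends at the next completion. Let $C_t$ be the client concerned and $w_{I_t}$ the model its task carried.
3. The CS sets $w_{t+1}=w_t-\eta\,\omega_{C_t}\,g_{C_t}(w_{I_t})$.

Tasks at client $i$ have independent computation times, called sizes, with law $F_i$ on $(0,\infty)$ and finite mean $1/\mu_i$. A client works on one task at a time, under one of three disciplines.

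- **FIFO**, as in [1]: the oldest task is served.
- **Non-preemptive LIFO**: after a completion, the client starts its newest waiting task.
- **Preemptive LIFO**: the newest task is always served, and an interrupted task later resumes where it stopped.

The *LIFO framework* means either preemptive LIFO with arbitrary $F_i$, or non-preemptive LIFO with exponential $F_i$.

Performance is measured by
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(w_t)\|^2 .$$
Let $T_\epsilon$ be the least $T$ for which some step size gives $\mathbb P(\mathcal G_T\le\epsilon)\ge3/4$ on every problem with parameters $(L,\Delta,\sigma,M,M_0)$.

### 2.2 Queueing dynamics

Let $X_t\in\mathcal X_{n,m-1}$ be the vector of queue lengths at the end of round $t$, and let $X_{-1}$ be the initial vector. Let $D_{i,t}=d$ if the task of round $t$ goes to client $i$ and completes in round $t+d$. Set $D_{i,t}=0$ if $A_t\ne i$.

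As in [1], the system starts in steady state, and we drop time indices in stationary expectations. Precisely, $X_{-1}$ has law
$$\pi_{n,m-1}(x)=\frac1{Z_{n,m-1}}\prod_{i=1}^n\Big(\frac{p_i}{\mu_i}\Big)^{x_i},$$
where $Z_{n,k}$ is the sum of these products over $\mathcal X_{n,k}$. Under preemptive LIFO, the initial tasks are independent given $X_{-1}$. At client $i$, the size $s$ of a task and the work $a$ already done on it have joint law $\mu_iF_i(ds)\,da$ on $\{0<a<s\}$.

With exponential sizes, the remaining work of each task is exponential. The queue lengths, dispatches, completions and round durations then have the same joint law under all three disciplines.

**Proposition 2.1.** *In the LIFO framework, and under FIFO with exponential sizes:*

1. *the state at the ends of rounds is stationary;*
2. *the sequence $(C_t)$ is i.i.d. with law $p$, and $C_t$ is independent of $X_t$;*
3. *each round has mean duration $1/\lambda$, where $\lambda=Z_{n,m-1}/Z_{n,m}$.*

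*Proof.* See Section B. ∎

For FIFO and exponential sizes, the bound on $\mathbb E[\mathcal G_T]$ stated in [1, 13] is a constant multiple of
$$\frac{\Delta}{\eta T}+\frac{\eta LB\nu}{n}+\frac{\eta^2L^2Bm}{n^2}\sum_{i=1}^n\frac{\mathbb E[D_i]}{p_i^2}.\tag{1}$$
Under uniform routing, the last term is $\eta^2L^2Bm(m-1)$, and the step-size condition of [1] requires $\eta\le1/(4Lmn)$. We use (1) only for comparison.

## 3 OPTIMIZE MODEL UPDATES

### 3.1 Delay and bound

LIFO leaves the mean delays unchanged but controls their truncations.

**Theorem 3.1.** *In the LIFO framework, $\mathbb E[D_i]=\mathbb E[X_i]$. Under preemptive LIFO, for every integer $\ell\ge1$,*
$$\mathbb E[\min(D_i,\ell)]=\mathbb E\Big[X_{i,\ell}-\min_{0\le t\le\ell}X_{i,t}\Big]\le4\sqrt{p_i\ell}.\tag{2}$$
*Under non-preemptive LIFO, the left side exceeds the middle term by at most $1$.*

*Proof.* See Section C. The idea is that a LIFO client reaches an old task only when its queue falls to a new minimum. Dispatches and completions are each i.i.d. with law $p$, so the queue moves by at most order $\sqrt{p_i\ell}$ in $\ell$ rounds, however long it is. ∎

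**Theorem 3.2.** *Consider the LIFO framework. Let $\delta\in(0,1)$ and*
$$\Lambda=\log(16n^2T^2/\delta),\qquad N=\lceil6\nu\Lambda^{3/2}\rceil .$$
*Suppose that $1/T\le\eta L\le10^{-6}/N$. There is an event $\Omega$, determined by the queueing process and of probability at least $1-\delta$, such that*
$$\mathbb E[\mathbf 1_\Omega\,\mathcal G_T]\lesssim\frac{\Delta}{\eta T}+\frac{\eta LB\nu}{n}+(\eta LN)^{4/3}M^2+(\eta LN)^2M_0^2 .\tag{3}$$
*This holds for every concurrency $m$ and all speeds $\mu$. Under preemptive LIFO, it holds for all size laws.*

*Proof.* See Section D. We cut time into windows of order $1/(\eta L)$ rounds and compare each window with one step of gradient descent. Few tasks cross window boundaries. Moderately old gradients are controlled by smoothness, and very old ones by the dissimilarity bound. Although $(C_t)$ is i.i.d., it is not independent of the iterates. We handle this dependence by summation by parts on the Gram matrix of the clients' gradient deviations. ∎

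**Corollary 3.3.** *In the LIFO framework, if $\epsilon\le L\Delta$, then $T_\epsilon\le\nu\,\Psi$, where*
$$\Psi=\frac{L\Delta}{\epsilon}\left[\mathcal O\Big(\frac{B}{n\epsilon}\Big)+\widetilde{\mathcal O}\Big(1+\frac{M_0}{\epsilon^{1/2}}+\frac{M^{3/2}}{\epsilon^{3/4}}\Big)\right].\tag{4}$$
*Here $\widetilde{\mathcal O}$ also hides the factor $\log^{3/2}(\nu+L\Delta/\epsilon+B/\epsilon)$.*

*Proof.* We may assume $M_0^2\le2L\Delta$. Take $\delta=1/8$ and $\eta=c\Delta/(\epsilon T)$, where $c\ge1$ is a large constant. Then $\eta LT\ge1$, and the first term of (3) contributes at most $\epsilon/32$. For $T$ of the stated size, the upper limit on $\eta$ holds and each other term contributes at most $\epsilon/32$. Markov's inequality gives $\mathbb P(\mathcal G_T>\epsilon)\le1/8+1/8$. ∎

### 3.2 Discussion

**Why does the mean delay not appear?** By (2), a task sent to client $i$ has delay at least $\ell$ with probability at most $4/\sqrt{p_i\ell}$. Under uniform routing, the median delay is therefore $\mathcal O(n)$, while the mean is $m-1$. For large $m$, the mean is carried by rare, very old tasks. The error such a task causes is at most $2M$ plus two gradient norms, whatever its age.

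**Comparison with (1).** The first two terms of (1) and (3) agree. They are the terms of sequential SGD with the same sampling. The remaining terms of (3) are of higher order in $\eta$ and do not involve $m$. Under uniform routing, the admissible step size is of order $1/(Ln)$ up to logarithms. If $\nabla f$ is bounded, as assumed in [2], adding $\delta\sup\|\nabla f\|^2$ to (3) bounds $\mathbb E[\mathcal G_T]$ itself.

**Starting out of steady state.** Suppose that sizes are exponential and routing is *balanced*, meaning $p_i=\mu_i/|\mu|$. Then Theorem 3.2 also holds from any initial allocation that gives each client $i$ more than $4\sqrt{p_iT\Lambda}+2\Lambda$ tasks. See Section D.5.

### 3.3 Lower bound for FIFO

Since (1) is an upper bound, it does not show that FIFO suffers from large $m$. The next result does.

**Theorem 3.4.** *Consider FIFO with exponential sizes. If $L\Delta\ge15000\,\epsilon$ and $M_0\ge46\sqrt\epsilon$, then, even when $\sigma=M=0$,*
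$$T_\epsilon\gtrsim\frac{L\Delta}{\epsilon}\left(\sum_{i=1}^np_i\,\mathbb E\Big[\frac1{1+X_i}\Big]\right)^{-1}.$$
*In particular, under balanced routing,*
$$T_\epsilon\gtrsim\frac{m}{n(1+\log m)}\cdot\frac{L\Delta}{\epsilon}.$$

*Proof.* See Section E. ∎

Take identical clients, uniform routing, $\sigma=M=0$ and $M_0=46\sqrt\epsilon$. LIFO needs $\widetilde{\mathcal O}(nL\Delta/\epsilon)$ rounds for every $m$, whereas the FIFO requirement tends to infinity with $m$. The two systems have the same queue-length process, throughput and mean delays. These quantities therefore do not determine the convergence rate.

## 4 OPTIMIZE WALL-CLOCK TIME

### 4.1 Bound and routing

As in [1], the expected time to reach accuracy $\epsilon$ is $T_\epsilon/\lambda$. Let $\bar\tau=\frac1n\sum_i1/\mu_i$ be the average computation time.

**Proposition 4.1.** *In the LIFO framework, if $\epsilon\le L\Delta$, then $T_\epsilon/\lambda\le(\nu/\lambda)\Psi$. The ratio $\nu/\lambda$ is non-increasing in $m$, and it is at least $\bar\tau$ for all $(p,m)$. Under balanced routing,*
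$$\frac{\nu}{\lambda}=\Big(1+\frac{n-1}{m}\Big)\bar\tau .$$

*Proof.* The first claim is Corollary 3.3. The sequence $(Z_{n,k})_k$ is a convolution of geometric sequences, hence log-concave, so $\lambda$ is non-decreasing in $m$. Since $Z_{n,m}\ge(p_i/\mu_i)Z_{n,m-1}$, we have $\lambda p_i\le\mu_i$. Thus $\nu/\lambda=\frac1n\sum_i1/(\lambda p_i)\ge\bar\tau$.

Under balanced routing, $\nu=|\mu|\bar\tau$ and $Z_{n,k}=\binom{k+n-1}{k}|\mu|^{-k}$. Hence $\lambda=|\mu|m/(m+n-1)$. ∎

### 4.2 Discussion

**Choice of $p$ and $m$.** The wall-clock bound of [1] has a finite optimal concurrency and is minimized numerically over $p$. For our bound, balanced routing with any $m\ge n$ brings $\nu/\lambda$ within a factor $2$ of its infimum. Increasing $m$ only improves the ratio.

**Comparison with other servers.** With balanced routing and $m\ge n$, our leading term is $\bar\tau L\Delta B/(n\epsilon^2)$. When $M\lesssim\sigma$, this is the leading term obtained in [15, 16, 19] for deterministic times. Those bounds also contain the largest computation time. Ours contains only $\bar\tau$, apart from logarithms, and holds for arbitrary size laws. It is not uniformly better, since it has $M^2$ in the leading term and a term of order $\epsilon^{-7/4}$.

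### 4.3 Lower bound without preemption

With exponential sizes, a balanced FIFO system already reaches half of its maximal throughput at $m=n$. One might therefore hope that tuning $m$ makes FIFO competitive for every size law. This is false.

**Theorem 4.2.** *Let $M\ge13n\sqrt\epsilon$ and $\sigma,M_0\ge46\sqrt\epsilon$. There is a two-point law $F$ of mean $1$, depending only on $n$ and $\sigma^2/\epsilon$, with the following property. Let all clients have size law $F$, and use uniform routing with FIFO or non-preemptive LIFO. If $L\Delta/(n\epsilon)$ exceeds a universal constant, then for every $m$ and in every stationary regime,*
$$\frac{T_\epsilon}{\lambda}\gtrsim\frac{L\Delta\sigma^2}{\epsilon^2},$$
*where $1/\lambda$ is the mean round duration in that regime.*

*Proof.* See Section F. High throughput forces long tasks to overlap in time. Without preemption, some client is then usually silent, and only a very small step size can average out its absence. ∎

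This is the order of time needed by a single worker. Take $M=13n\sqrt\epsilon$, $M_0=46\sqrt\epsilon$ and also $\sigma^2\ge n^3\epsilon$. On the same clients, preemptive LIFO needs time $\widetilde{\mathcal O}(L\Delta\sigma^2/(n\epsilon^2))$ for every $m\ge n$. Up to logarithms, it is $n$ times faster than `AsyncSGD` with the best concurrency and step size.

## 5 CONCLUSION

Little's law fixes the mean staleness of asynchronous FL, but the mean does not fix the convergence rate. Serving the newest task first gives a guarantee that is uniform in the concurrency and the speeds. With preemption, it is also uniform in the computation-time laws. FIFO admits neither form of uniformity.

We have not optimized constants or logarithms, and we do not know whether the exponent $4/3$ in (3) is sharp. For general size laws, we assume a stationary start, cost-free interruption, and sizes independent of the gradient noise. Relaxing these assumptions, adding the communication delays of [2], and measuring the gain experimentally are natural next steps.

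---

# Supplementary Materials

## A Assumptions

**A1.** The point $w_0$ is deterministic, $f(w_0)-\inf f\le\Delta$, and $\|\nabla f(w_0)\|\le M_0$.

**A2.** Each $\nabla f_i$ is $L$-Lipschitz. Hence $\|\nabla f(w_0)\|^2\le2L\Delta$, and $M_0=\sqrt{2L\Delta}$ is always admissible.

**A3.** For every $w$, $\mathbb E[g_i(w)]=\nabla f_i(w)$ and $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$. Each task uses a fresh sample, independent of the queueing process.

**A4.** The deviations $b_i=\nabla f_i-\nabla f$ satisfy $\|b_i(w)\|\le M$ for all $i$ and $w$.

## B Proof of Proposition 2.1

By the remark on exponential sizes in Section 2.2, it suffices to treat preemptive LIFO. Let $\mathbf X_t$ be the full state at the end of round $t$. It lists the size and the work done for every task in every stack. Let $\Pi$ be its initial law. Let $S_t$ and $S'_t$ be the sizes of the tasks dispatched and completed in round $t$.

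Suppose that $\mathbf X_{t-1}\sim\Pi$. During round $t$, the following data do not change: the queue lengths $x\in\mathcal X_{n,m}$, the sizes of all $m$ tasks, and the work done on tasks that are not on top of a stack. Fix these data, and let $s_i$ be the size of the top task at client $i$.

The amounts of work done on the top tasks form a point $a$ of the box $\prod_{i:x_i>0}[0,s_i]$. It starts on the entry face $\{a_{A_t}=0\}$, moves with velocity $(1,\dots,1)$, and stops on the exit face $\{a_{C_t}=s_{C_t}\}$.

In these coordinates, the law of $(\mathbf X_{t-1},A_t,S_t)$ is $1/Z_{n,m-1}$ times the product of:

- $p_iF_i(ds)$ for each of the $m$ tasks, where $i$ is its client;
- Lebesgue measure $da$ on $(0,s)$ for each task not on top;
- Lebesgue measure on the union of the entry faces, which is a unit mass if the box is one-dimensional.

The velocity has normal component $1$ on every face. The motion therefore maps Lebesgue measure on the entry faces to Lebesgue measure on the exit faces, and ties form a null set. So $(\mathbf X_t,C_t,S'_t)$ has the same law as $(\mathbf X_{t-1},A_t,S_t)$. In particular, $\mathbf X_t\sim\Pi$ and $C_t\sim p$ are independent.

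If $\mathbf X_{t-1}$ is independent of $(C_0,\dots,C_{t-1})$, then so is $(\mathbf X_{t-1},A_t,S_t)$, and hence so is $(\mathbf X_t,C_t)$. Induction proves claims 1 and 2.

The integral of the crossing time over the entry faces is the volume of the box. Integrating the remaining variables, each task at client $i$ contributes $p_i\int s\,F_i(ds)=p_i/\mu_i$. The mean round duration is therefore $Z_{n,m}/Z_{n,m-1}$. ∎

## C Proof of Theorem 3.1

**Lemma C.1.** *Let $J=\{a,\dots,b\}$ be an interval of rounds, and let $\underline X_i=\min_{a-1\le t\le b}X_{i,t}$. Call a task old if it is present before $J$, and new if it is dispatched during $J$. Under preemptive LIFO:*

- *client $i$ completes exactly $X_{i,a-1}-\underline X_i$ old tasks during $J$;*
- *it holds exactly $X_{i,b}-\underline X_i$ new tasks at the end of $J$.*

*Under non-preemptive LIFO, both numbers are larger by at most $1$.*

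*Proof.* The old tasks that remain after $J$ were present throughout, so there are at most $\underline X_i$ of them.

Under preemption, an old task completes only when no new task is present. Just after the last such completion, or at time $a-1$ if there is none, the queue consists exactly of the old tasks that will remain. So exactly $\underline X_i$ remain.

Without preemption, consider the last time in $J$ at which an old task starts service, or time $a-1$ if there is none. All tasks then present are old, and at most one of them completes later in $J$. So at least $\underline X_i-1$ remain. Subtracting from $X_{i,a-1}$ and $X_{i,b}$ gives the claims. ∎

Take $J=\{1,\dots,\ell\}$. By stationarity, the expected number of new tasks at client $i$ after $J$ is
$$\sum_{t=1}^{\ell}\mathbb P(D_{i,t}>\ell-t)=\mathbb E[\min(D_i,\ell)].$$
Lemma C.1 gives the identity in (2) and its non-preemptive variant. Next,
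$$X_{i,\ell}-X_{i,t}=\sum_{s=t+1}^{\ell}(\mathbf 1[A_s=i]-p_i)-\sum_{s=t+1}^{\ell}(\mathbf 1[C_s=i]-p_i).$$
Each sum has centered i.i.d. terms. By Doob's inequality, applied backwards from $\ell$, its expected maximal modulus is at most $2\sqrt{p_i\ell}$. This proves (2).

Letting $\ell\to\infty$ gives $\mathbb E[D_i]=\mathbb E[X_i]$, provided that queue $i$ almost surely empties. To check this, fix $j\ne i$ and $s_0>0$ with $F_j([s_0,\infty))>0$. Suppose that the work remaining at $i$ is at most $W$. If the next $m+\lceil W/s_0\rceil$ tasks go to $j$ and have sizes at least $s_0$, then queue $i$ empties. This event has a positive probability that does not depend on the state.

By stationarity, almost surely there is an integer $W$ such that the remaining work is at most $W$ infinitely often. Lévy's zero-one law concludes the proof. ∎

## D Proof of Theorem 3.2

### D.1 Time scales and the good event

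Set
$$q=\Big\lfloor\frac1{100\,\eta LN}\Big\rfloor,\quad h=qN,\quad\alpha=\eta Lh,\quad K=\lfloor q^{2/3}\rfloor,\quad\theta=q^{-2/3},\quad R=\Big\lceil\frac Th\Big\rceil .$$
Then $q\ge10^4$, $\frac1{200}\le\alpha\le\frac1{100}$, $K\ge0.99\,q^{2/3}$ and $T\le Rh\le2T$.

We run the algorithm for $Rh$ rounds and use three time scales.

- The *windows* are $J_k=[kh,(k+1)h)$ for $0\le k<R$.
- Each window is cut into $q$ *cells* of $N$ rounds.
- The windows are grouped into *blocks* of $K$, the last possibly shorter. There are at most $R/K$ blocks after the first.

A task at client $i$ has *weight* $\omega_i$. For an interval $J$ of rounds, put
$$\Gamma_i(J)=\omega_i\sum_{t\in J}(\mathbf 1[C_t=i]-p_i),$$
and define $\Gamma'(J)$ in the same way from $(A_t)$. With $\Gamma^{k,l}=\Gamma([kh,kh+lN))$, let
$$Q_k=\frac1{h^2}\Big(\Gamma^{k,q}(\Gamma^{k,q})^\top+\frac1q\sum_{l=0}^{q-1}\Gamma^{k,l}(\Gamma^{k,l})^\top\Big).$$
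By Proposition 2.1, these matrices are i.i.d. and satisfy
$$\mathbb E[Q_k]\preceq\frac2h\operatorname{diag}(\omega_i^2p_i),\qquad\text{where }\sum_i\omega_i^2p_i=\frac\nu n.\tag{5}$$

**Lemma D.1.** *There are a deterministic matrix $0\preceq\bar Q\preceq\mathbb E[Q_0]$ and an event $\Omega$ of probability at least $1-\delta$ on which the following hold. In (a) and (b), $\ell\ge N$ and $J\subseteq[0,Rh)$ is any interval of at most $\ell$ rounds.*

*(a) $|\Gamma(J)|\le\sqrt{N\ell}$ and $|\Gamma'(J)|\le\sqrt{N\ell}$.*

*(b) The tasks present before $J$ and completed in $J$ weigh at most $3\sqrt{N\ell}$ in total. So do the tasks dispatched in $J$ and not completed in $J$.*

*(c) Over any run of at most $K$ consecutive windows, $\big|\sum_k(Q_k-\bar Q)\big|\le3\theta$.*

*Proof.* Let $d_i(\ell)=\omega_i(\sqrt{2p_i\ell\Lambda}+\Lambda)$. By Cauchy–Schwarz, $\sum_i\omega_i\sqrt{p_i}\le\sqrt\nu$. For $\ell\ge N$, it follows that
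$$\sum_id_i(\ell)\le\sqrt{2\nu\Lambda\ell}+\nu\Lambda\le\sqrt{6\nu\Lambda\ell}\le\Lambda^{-1/4}\sqrt{N\ell}.\tag{6}$$

By Bernstein's inequality, each of the bounds
$$|\Gamma_i(J)|\le d_i(\#J),\qquad|\Gamma'_i(J)|\le d_i(\#J)\tag{7}$$
fails with probability at most $2e^{-\Lambda}$. There are at most $4T^2$ intervals, so all these bounds hold except with probability $\delta/2$. They imply (a). They also imply that $\omega_iX_i$ varies by at most $2d_i(\ell)$ over $J$. By Lemma C.1, each weight in (b) is then at most $2\sqrt{N\ell}+\nu\le3\sqrt{N\ell}$.

Let $\widehat Q_k=Q_k$ if the first bound in (7) holds for all clients and all subintervals of $J_k$. Let $\widehat Q_k=0$ otherwise, and put $\bar Q=\mathbb E[\widehat Q_0]$. The matrices $\widehat Q_k$ are i.i.d., and their $(i,j)$ entries have modulus at most $2d_i(h)d_j(h)/h^2$.

Apply Hoeffding's inequality to every entry and every run. Except with probability $8n^2T^2e^{-\Lambda}=\delta/2$, all runs of at most $K$ windows satisfy
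$$\Big|\sum_k(\widehat Q_k-\bar Q)\Big|\le\frac{2\sqrt{2K\Lambda}}{h^2}\Big(\sum_id_i(h)\Big)^2\le\frac{2\sqrt{2K}}{q}\le3\theta,$$
where we used (6). When (7) holds throughout, $\widehat Q_k=Q_k$ for all $k$. This proves (c). ∎

From now on we work on $\Omega$. For a sequence indexed by windows, write $\|a\|_R=(\frac1R\sum_ka_k^2)^{1/2}$. Let $y_k=w_{kh}$ and $\xi_t=g_{C_t}(w_{I_t})-\nabla f_{C_t}(w_{I_t})$. Define the gradient norm, the staleness error and the noise of window $k$ by
$$\gamma_k=\|\nabla f(y_k)\|,\qquad s_k=\frac1h\sum_{t\in J_k}\omega_{C_t}\|\nabla f_{C_t}(w_{I_t})-\nabla f_{C_t}(y_k)\|,$$
$$z_k=\frac1h\max_{t\in J_k}\Big\|\sum_{t'=kh}^{t}\omega_{C_{t'}}\xi_{t'}\Big\|.$$
Define the heterogeneity error $u_k\ge0$ by
$$U_{k,t}=\frac1h\sum_i\Gamma_i([kh,t))\,b_i(y_k),\qquad u_k^2=\|U_{k,(k+1)h}\|^2+\frac1q\sum_{l=0}^{q-1}\|U_{k,kh+lN}\|^2 .$$
Finally, put $v_k=2\gamma_k+s_k+z_k+u_k+M/q$.

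Since $\omega_ip_i=1/n$, summing the updates gives, for $kh\le t\le(k+1)h$,
$$\Big\|\frac{y_k-w_t}{\eta h}-\frac{t-kh+\sum_i\Gamma_i([kh,t))}{h}\nabla f(y_k)-U_{k,t}\Big\|\le s_k+z_k.\tag{8}$$
By Lemma D.1(a), $|\Gamma([kh,t))|\le h/\sqrt q$ and $\|U_{k,t}\|\le M/\sqrt q$. Moreover, $U_{k,t}$ is within $M/q$ of its value at the start of the cell containing $t$. Hence (8) and Minkowski's inequality give
$$L\|y_{k+1}-y_k\|\le\alpha v_k,\qquad\max_{t\in J_k}L\|w_t-y_k\|\le\alpha\Big(v_k+\frac M{\sqrt q}\Big),\tag{9}$$
$$\frac1q\sum_{\text{cells of }J_k}\ \max_{t\in\text{cell}}L^2\|w_t-y_k\|^2\le\alpha^2v_k^2 .\tag{10}$$

### D.2 The staleness error

**Lemma D.2.** *On $\Omega$,*
$$\|s\|_R\le6\alpha\|v\|_R+\frac6{\sqrt q}\|\gamma\|_R+8\theta M+\frac{3\gamma_0}{q^{1/2}R^{1/4}} .$$

*Proof.* We use Schur's test: a non-negative matrix with row sums at most $r$ and column sums at most $r'$ has operator norm at most $\sqrt{rr'}$.

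Consider a task that carries $w$ and is completed by client $i$ in $J_k$. Let $J_j$ be its window of dispatch, with $j=0$ for an initial task. Its error is at most
$$L\|w-y_j\|+\|\nabla f_i(y_j)-\nabla f_i(y_k)\|.$$
The first term vanishes for initial tasks, and the second vanishes if $j=k$.

For $j<k$, let $h\,a_{kj}$ be the weight of the non-initial tasks dispatched in $J_j$ and completed in $J_k$. By Lemma D.1(b), the row and column sums of $(a_{kj})$ are at most $3/\sqrt q$. We bound four contributions to $s$.

*First term, $j=k$.* By Lemma D.1(a), the tasks dispatched in one cell weigh at most $2N$. By (10), the contribution to $s_k$ is at most $2\alpha v_k$.

*First term, $j<k$.* By (9), the contribution is at most $\alpha\sum_ja_{kj}(v_j+M/\sqrt q)$. Its norm is at most $\alpha\|v\|_R+M/q$.

*Second term, $1\le k-j\le K$.* By (9), this term is at most $\alpha\sum_{l=j}^{k-1}v_l$. For $1\le k-l\le K$, let $h\,a'_{kl}$ be the weight of all tasks present at the end of $J_l$ and completed in $J_k$. The contribution is at most $\alpha\sum_la'_{kl}v_l$.

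Each entry of $(a'_{kl})$ is at most $3/\sqrt q$, so its row sums are at most $3K/\sqrt q$. Lemma D.1(b), applied to the $K$ windows after $J_l$, bounds its column sums by $3\sqrt{K/q}$. Its operator norm is thus at most $3K^{3/4}/\sqrt q\le3$, and the contribution has norm at most $3\alpha\|v\|_R$.

*Second term, $k-j>K$.* By A4, this term is at most $\gamma_j+\gamma_k+2M$. Let $h\,o_k$ be the weight of these tasks, and $h\,o'_k$ the weight of the initial tasks among them. The contribution is at most
$$o_k(\gamma_k+2M)+\sum_ja_{kj}\gamma_j+o'_k\gamma_0 .$$

We have $o'_k\le o_k\le3/\sqrt q$, and $o_k=0$ on the first block. In any later block, the tasks counted were present before the block began, so $\sum o_k\le3\sqrt{K/q}$ over that block. Similarly, Lemma D.1(b) on the whole horizon gives $\sum_ko'_k\le3\sqrt{R/q}$. Therefore
$$\|o\|_R^2\le\frac9{q\sqrt K}\le10\theta^2,\qquad\|o'\|_R^2\le\frac9{q\sqrt R}.$$
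This contribution has norm at most $6\|\gamma\|_R/\sqrt q+7\theta M+3\gamma_0q^{-1/2}R^{-1/4}$.

Adding the four bounds and using $1/q\le\theta$ proves the lemma. ∎

### D.3 The heterogeneity error

**Lemma D.3.** *There is a random variable $Y\ge0$ with $\mathbb E[Y]\le4\nu M^2/(nh)$ such that, on $\Omega$,*
$$\|u\|_R\le\alpha\|v\|_R+7\theta M+\sqrt Y .$$

*Proof.* Let $\Phi_k$ be the Gram matrix of $b_1(y_k),\dots,b_n(y_k)$. Then $u_k^2=\langle Q_k,\Phi_k\rangle$ for the trace inner product. The entries of $\Phi_k$ have modulus at most $M^2$. Each $b_i$ is $2L$-Lipschitz, so by (9) the entries of $\Phi_{k+1}-\Phi_k$ have modulus at most $4M\alpha v_k$. By (5),
$$0\le\langle\bar Q,\Phi_k\rangle\le\frac{2\nu M^2}{nh}.$$

Consider a block with first window $k_0$. With all indices ranging over this block, summation by parts gives
$$\sum_k\langle Q_k-\bar Q,\Phi_k\rangle=\Big\langle\sum_k(Q_k-\bar Q),\Phi_{k_0}\Big\rangle+\sum_l\Big\langle\sum_{k>l}(Q_k-\bar Q),\Phi_{l+1}-\Phi_l\Big\rangle .$$
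By Lemma D.1(c), the first term on the right is at most $3\theta M^2$, and the second is at most $12\theta M\alpha\sum_lv_l$. For the first block, we instead bound the first term by $\sum_{k=0}^{R-1}\langle Q_k,\Phi_0\rangle$.

Define, on the whole probability space,
$$Y=\frac{2\nu M^2}{nh}+\frac1R\sum_{k=0}^{R-1}\langle Q_k,\Phi_0\rangle .$$
Since $\Phi_0$ is deterministic, (5) gives the bound on $\mathbb E[Y]$. Summing over blocks, we obtain
$$\|u\|_R^2\le Y+\frac{3\theta M^2}{K}+12\theta M\alpha\|v\|_R\le Y+40\theta^2M^2+\alpha^2\|v\|_R^2 .$$
Taking square roots proves the lemma. ∎

### D.4 Proof of Equation (3)

Put
$$E=\|s\|_R+\|u\|_R+\|z\|_R+\frac Mq,\qquad\varrho=\|z\|_R+\sqrt Y+16\theta M+\frac{3\gamma_0}{q^{1/2}R^{1/4}} .$$
Lemmas D.2 and D.3 give $E\le0.07\|v\|_R+0.06\|\gamma\|_R+\varrho$. Since $\|v\|_R\le2\|\gamma\|_R+E$, it follows that
$$E\le\tfrac14\|\gamma\|_R+2\varrho .\tag{11}$$

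By (8), $y_{k+1}=y_k-\eta h(\nabla f(y_k)+r_k)$ with $\|r_k\|\le\gamma_k/\sqrt q+s_k+z_k+u_k$. As $\eta hL\le1$, smoothness yields
$$f(y_{k+1})\le f(y_k)-\frac{\eta h}2\big(\gamma_k^2-\|r_k\|^2\big).$$
Summing over $k$ and using (11),
$$\|\gamma\|_R\le\sqrt{\frac{2\Delta}{\eta T}}+0.26\,\|\gamma\|_R+2\varrho .$$
Thus $\|\gamma\|_R^2$ and $\|v\|_R^2$ are both $\mathcal O(\Delta/(\eta T)+\varrho^2)$. By (10) and $Rh\le2T$, on $\Omega$ we have
$$\mathcal G_T\le2\big(\|\gamma\|_R+\alpha\|v\|_R\big)^2\lesssim\frac\Delta{\eta T}+\varrho^2 .$$

It remains to bound $\mathbb E[\varrho^2]$, which we do without restricting to $\Omega$. Given the queueing process, $(\xi_t)$ is a martingale difference sequence by A3. Doob's inequality gives
$$\mathbb E[z_k^2]\le\frac{4\sigma^2}{h^2}\,\mathbb E\sum_{t\in J_k}\omega_{C_t}^2=\frac{4\sigma^2\nu}{nh}.$$
Using $\gamma_0^2\le\min(2L\Delta,M_0^2)$, we also have
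$$\frac{\gamma_0^2}{q\sqrt R}\le\frac{\gamma_0^2}{R}+\frac{\gamma_0^2}{q^2}\le\frac{\Delta}{\eta T}+\frac{M_0^2}{q^2}.$$
Hence
$$\mathbb E[\varrho^2]\lesssim\frac\Delta{\eta T}+\frac{B\nu}{nh}+\frac{M^2}{q^{4/3}}+\frac{M_0^2}{q^2}.$$
Since $1/h\le200\,\eta L$ and $1/q\le200\,\eta LN$, this proves (3). ∎

### D.5 Starting out of steady state

The proof used stationarity only to ensure that $(C_t)$ is i.i.d. with law $p$. In the setting of Section 3.2, add $2T$ further initial tasks at the bottom of every stack. No client can then be idle during the first $2T$ rounds. With exponential sizes and balanced routing, $(C_t)$ is therefore i.i.d. with law $p$, and (3) holds for the enlarged system.

On $\Omega$, by (7), queue $i$ never falls by more than $4\sqrt{p_iT\Lambda}+2\Lambda$. The added tasks are never reached, so the enlarged and original systems coincide on $\Omega$. ∎

## E Proof of Theorem 3.4

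Let $\operatorname{prog}(w)$ be the largest index of a non-zero coordinate of $w$, with $\operatorname{prog}(0)=0$. We use the function of Carmon et al. [8], in the form given in [3, Lemma 2]. For each $d$, there is $\phi_d:\mathbb R^d\to\mathbb R$ such that:

- $\phi_d(0)-\inf\phi_d\le12d$, and $\nabla\phi_d$ is $152$-Lipschitz;
- every partial derivative has modulus at most $23$;
- $\operatorname{prog}(\nabla\phi_d(w))\le\operatorname{prog}(w)+1$;
- $\|\nabla\phi_d(w)\|>1$ whenever $\operatorname{prog}(w)<d$.

Take $w_0=0$, $d=\lfloor L\Delta/(7296\,\epsilon)\rfloor\ge2$, and, for every client,
$$f_i(w)=\frac{608\,\epsilon}{L}\,\phi_d\Big(\frac{Lw}{304\sqrt\epsilon}\Big).\tag{12}$$
With exact gradients, this problem satisfies A1–A4 with $\sigma=M=0$ and $\|\nabla f(0)\|\le46\sqrt\epsilon$. Moreover, $\|\nabla f(w)\|^2>4\epsilon$ unless $\operatorname{prog}(w)=d$.

Coordinate $j\ge2$ can first become non-zero only through a task dispatched after coordinate $j-1$ did. Thus $\mathcal G_T\le\epsilon$ requires $d-1$ tasks whose sojourns are disjoint intervals of rounds within $[0,T)$.

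Give round $t$ the score
$$\zeta_t=\frac1{1+X_{A_t,t-1}}+\frac1{1+X_{C_t,t}} .$$
Every sojourn has total score at least $1/2$. Indeed, suppose that a task finds $x$ others at client $i$. Under FIFO, its sojourn contains $x+1$ completions at $i$. If $X_i\le2x+1$ throughout, these completions score at least $1/2$. Otherwise the sojourn contains dispatches to $i$ that find $x,x+1,\dots,2x$ tasks, and these score at least $1/2$.

The client $A_t$ is independent of $X_{t-1}$, and $C_t$ is independent of $X_t$ by Proposition 2.1. Success with probability $3/4$ therefore implies
$$\frac34\cdot\frac{d-1}2\le\sum_{t<T}\mathbb E[\zeta_t]=2T\sum_ip_i\,\mathbb E\Big[\frac1{1+X_i}\Big].$$
This proves the first bound.

Under balanced routing, $X$ is uniform on $\mathcal X_{n,m-1}$. For every $k$,
$$\mathbb P(X_i=k)\le\mathbb P(X_i=0)=\frac{n-1}{m+n-2}\le\frac nm .$$
Hence $\mathbb E[1/(1+X_i)]\le n(1+\log m)/m$, which gives the second bound. ∎

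## F Proof of Theorem 4.2

Let $\ell=\lceil2n\sigma^2/\epsilon\rceil$ and $\beta=1/(8\ell)$. Under $F$, a task is *long*, of size $\frac12+\frac1{2\beta}$, with probability $\beta$. Otherwise it has size $\frac12$. The mean size is $1$. Since all sizes are at least $\frac12$, we have $\lambda\le2n$.

**Lemma F.1.** *In a stationary regime without preemption, the probability that every client completes a task during $\ell$ given consecutive rounds is at most $8/\lambda+1/8$.*

*Proof.* Reveal the size of each task when its service starts. Let $P_0$ be the probability that no long task is in service at the start of a round, just after the dispatch.

Cut time into consecutive intervals of $\ell$ rounds. Mark an interval if it begins with no long task in service and a long task starts during it. At least $\ell-n\ge\ell/2$ services start in each interval. An interval is therefore marked with probability at least
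$$P_0\big(1-(1-\beta)^{\ell/2}\big)\ge P_0\beta\ell/4 .$$

Long tasks from different marked intervals are served at disjoint times, and each lasts at least $1/(2\beta)$. Comparing with the expected duration of $k$ intervals gives
$$\frac1{2\beta}\Big(\frac{kP_0\beta\ell}4-1\Big)\le\frac{k\ell}\lambda .$$
Letting $k\to\infty$ yields $P_0\le8/\lambda$.

Among the first $t$ completions, the expected number of long tasks is at most $n+\beta(t+n)$. By stationarity, a given round thus completes a long task with probability at most $\beta$.

If a long task is in service at the start of the $\ell$ rounds and no long task completes during them, its client completes nothing. The probability in the lemma is therefore at most $P_0+\beta\ell$. ∎

Suppose that $(\eta,T)$ succeeds with probability at least $3/4$ on every problem in the class. We test it on three problems.

*First problem.* Take (12). At a point $w$, multiply coordinate $\operatorname{prog}(w)+1$ of the gradient by $\chi/\rho$, where $\chi$ is Bernoulli with parameter $\rho=46^2\epsilon/\sigma^2$. This oracle, taken from [3], satisfies A3. A new coordinate appears only when a task with $\chi=1$ completes. Hence $\rho T\ge3d/4$, which gives
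$$T\gtrsim\frac{L\Delta\sigma^2}{\epsilon^2}.$$
This proves the theorem if $\lambda<64$. It also shows that $T\ge2\ell$ when $L\Delta/(n\epsilon)$ is large enough.

*Second problem.* In dimension one, let all clients have the same function, with exact gradients and $w_0=0$. Its slope is $2\sqrt\epsilon$ on $[-\Delta/(4\sqrt\epsilon),\infty)$, and it continues to the left as a parabola of curvature $L$. Its initial gap is $\Delta/2+2\epsilon/L\le\Delta$. The iterates stay on the linear part for $t\le\Delta/(8\eta\epsilon)$, so $T>\Delta/(8\eta\epsilon)$. If $\eta L\ell<1$, then
$$\frac T\lambda\ge\frac{\ell L\Delta}{16n\epsilon}\ge\frac{L\Delta\sigma^2}{8\epsilon^2},$$
and the theorem again follows.

*Third problem.* It remains to exclude the case $\lambda\ge64$ and $\eta L\ell\ge1$. On $\mathbb R^n$, take exact gradients, $w_0=0$, and
$$f_i(w)=\frac L2\|w\|^2+M\Big(w^{(i)}-\frac1n\sum_jw^{(j)}\Big).$$
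This problem belongs to the class, and $\nabla f(w)=Lw$.

Call $a\in[0,T-\ell)$ *deficient* if some client $i$ completes nothing in $[a,a+\ell)$. Summing coordinate $i$ of the updates over these rounds gives
$$w^{(i)}_{a+\ell}-w^{(i)}_a=\frac{\eta\ell M}{n}-\eta L\sum_{t=a}^{a+\ell-1}w^{(i)}_{I_t}.$$
Since $\eta L\ell\ge1$, every deficient $a$ satisfies
$$\frac Mn\le L\|w_a\|+L\|w_{a+\ell}\|+\frac1\ell\sum_{t=a}^{a+\ell-1}L\|w_{I_t}\|.\tag{13}$$

By Lemma F.1, each $a$ is deficient with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ there are at least $(T-\ell)/2\ge T/4$ deficient indices. This event intersects the success event $\{\mathcal G_T\le\epsilon\}$.

On the intersection, sum (13) over the deficient indices. Each iterate other than $w_0=0$ is carried by only one task, so
$$\frac T4\cdot\frac Mn\le3\sum_{t<T}L\|w_t\|\le3T\sqrt\epsilon .$$
This contradicts $M\ge13n\sqrt\epsilon$. ∎
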